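# Over-Parameterization Stops Gradient Flow at Test Loss $(d/N)^3$ When Learning a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a student with $n$ ReLU neurons trained by randomly initialized gradient flow on $N$ noiseless Gaussian samples from one teacher neuron in dimension $d$. Xu and Du (2023) showed that, on the population loss, over-parameterization slows convergence to $\Theta(t^{-3})$. We show that on a finite sample the damage is permanent. With one student neuron, $O(d)$ samples give exact recovery. With two, the test loss is $\Theta\big(((1+t)^{-1}+d/N)^3\big)$ at every time $t$, with no logarithmic factors. Every interpolating student of any width has test loss $O((d/N)^3)$, so gradient flow finds an interpolator within a constant factor of the worst one. The lower bound comes from comparing the volume that the flow destroys with the volume it would have to destroy to approach the teacher. We also prove that the exponent $3$ in $N$ is exact at every width $n\ge2$, and that step-size rules, momentum and limited memory cannot improve it in the one-pass setting while two neurons survive.

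## 1 Introduction

A network with more neurons than its target can be slow to train. Xu and Du (2023) proved this in the simplest case: when a ReLU network learns one neuron from the population loss, a second student neuron changes the rate from exponential to $\Theta(t^{-3})$. Their loss still tends to zero, so the cost of over-parameterization is only time. We ask how much of this convergence survives on a finite training set, and find:

> *One redundant neuron prevents exact recovery, however long training lasts.*

Fix a unit teacher vector $v\in\mathbb R^d$. For a student $W=(w_1,\dots,w_n)$, the residual, test loss and training loss are
$$R(x)=\sum_{i=1}^n[w_i\cdot x]_+-[v\cdot x]_+,\qquad L(W)=\tfrac12\mathbb E R^2,\qquad \hat L(W)=\tfrac12P_NR^2 .$$
Here $x\sim\mathcal N(0,I)$, and $P_N$ is the average over $N$ independent samples. The neurons start independently from $\mathcal N(0,\alpha^2I/d)$, where $\alpha>0$ is any fixed scale, and follow gradient flow on $\hat L$.

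**Theorem 1 (Exact Test Loss, Informal).** *Suppose $N/d$ exceeds a constant depending on $n$ and $\alpha$. With high probability, if $n=1$ the flow converges to $v$, and if $n=2$ then*
$$L(W(t))=\Theta\Big(\Big(\frac1{1+t}+\frac dN\Big)^3\Big)\qquad\text{for all }t\in[0,\infty].$$
*For every fixed $n\ge2$ and fixed large $d$, the final test loss is $\Theta(N^{-3})$.*

**Theorem 2 (One-Pass Lower Bound, Informal).** *Suppose a one-pass method moves in the span of its current stochastic gradient and at most $d/2$ stored combinations of earlier ones. If two neurons stay away from zero, its test loss after $t$ samples is $\Omega((d/t)^3)$ infinitely often.*

These results have three consequences.

- The $t^{-3}$ law of Xu and Du holds for the test loss until time $\Theta(N/d)$ and, for $n=2$, no longer.
- In this range of $N$, a two-neuron student needs $\Theta(d\,\varepsilon^{-1/3})$ samples to reach test loss $\varepsilon$. A one-neuron student needs $O(d)$ for every $\varepsilon$.
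- The lower bound cannot be improved, because every interpolator achieves $O((d/N)^3)$ (Theorem 7). Neither the implicit bias of the flow nor early stopping gains more than a constant.

For $n\ge3$ our gradient flow bounds match in $N$ but not in $d$. We do not treat scales $\alpha$ that shrink as $N$ grows.

### 1.1 Related Works

For one student neuron, Soltanolkotabi (2017) proved exact recovery by gradient descent from $O(d)$ Gaussian samples. Yehudai and Shamir (2020) treated the population loss under more general inputs. Our statement for $n=1$ is included only for comparison.

The closest work is Xu and Du (2023). We take from them the idea of tracking differences between student neurons orthogonal to the teacher. Zhou, Ge and Jin (2021) proved local convergence for several teacher neurons, and we use their decomposition of the residual. Neither paper gives a lower bound in the number of samples. Davis, Drusvyatskiy and Jiang (2024) showed that adaptive steps with exact population gradients restore nearly linear local convergence for $n=2$. Theorem 2 rules out a one-pass analogue.

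Regularization can change the outcome. Wang, Hua, Candès and Pilanci (2022) proved exact recovery of planted neurons at any width for minimum-norm interpolators in several architectures. Chistikov, Englert and Lazić (2023) found a low-rank bias for correlated inputs as the initialization vanishes.

Statistical costs of over-parameterization are known in noisy problems, including Gaussian mixtures (Dwivedi et al., 2020) and online learning with label noise (Goldt et al., 2019). Our labels are exact. To our knowledge, no lower bound on the limiting test loss was known for the present problem. Duvenaud, Maclaurin and Adams (2016) tracked the entropy of the initialization through the Jacobian of gradient descent for variational inference. We use that quantity to prove a lower bound.

**Paper Organization.** Section 2 explains the ideas and Section 3 fixes notation. Section 4 describes the dynamics at every width. Section 5 proves the sharp bound for two neurons, and Section 6 treats one-pass methods. The appendices contain the remaining proofs.

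## 2 Technical Overview

**Three Phases.** Let $\rho$ measure the spread of the students orthogonal to $v$. In Phase 1 the flow follows a symmetric population trajectory to a neighborhood of the minima. In Phase 2, $\rho$ decays like $1/t$. Two neurons receive different updates only from samples that activate one but not the other, and there are about $N\rho$ such samples. Phase 3 begins when this number falls to order $d$. The flow then fits these samples and stops.

**Why Randomness Is Needed.** A sample that lies very close to the teacher's hyperplane remains unfitted in some directions until $\rho\approx1/(N\sqrt d)$. This is far below $d/N$. The sharp bound requires showing that the trajectory avoids such directions, although it reuses the same data for an infinite time.

**A Volume Argument.** For $n=2$, Phase 3 is close to a convex gradient flow. That flow contracts volume at a rate bounded by a constant times the number of unfitted samples. A trajectory that reaches $\rho\le\delta d/N$ must approach this level exponentially fast, and its number of unfitted samples falls as it does. It therefore loses a volume factor of only $C^d$, with $C$ independent of $\delta$. So all starting points of such trajectories fit in $C^d$ balls of relative radius $O(\delta)$.

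**Preserving Randomness.** Phase 2 moves the direction of the difference between the neurons by an approximately bi-Lipschitz map. Its distortion stays bounded however large $N/d$ is. A random initial direction therefore lands in one of those balls with probability at most $C^d(C\delta)^{d-2}$.

## 3 Preliminaries

**Notations.** Put $\kappa=d/N$. Write $x=sv+y$ and $w_i=h_iv+z_i$, with $y,z_i\perp v$. Let $\theta_i$ be the angle between $w_i$ and $v$, and $\theta_{ij}$ the angle between $w_i$ and $w_j$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|f\|_N=(P_Nf^2)^{1/2}$. Constants $c,C>0$ may change between lines and never depend on $d$ or $N$.

**Gradient Flow.** A gradient flow is an absolutely continuous curve that satisfies, for almost every $t$,
$$\dot w_i=-P_N[R\chi_ix].\tag{1}$$
Here $\chi_i=\mathbf 1\{w_i\cdot x>0\}$, except that $\chi_i$ may take any value in $[0,1]$ when $w_i\cdot x=0$. Solutions exist by the standard theory of differential inclusions, and our results hold for all of them simultaneously. The derivative of $w_i\cdot x_k$ vanishes almost everywhere on its zero set, so $\frac{d}{dt}\hat L=-|\dot W|^2$ almost everywhere.

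**Coordinates.** Define
$$r=\sum_iw_i-v,\qquad w_i-\frac rn=p_iv+\zeta_i\quad(\zeta_i\perp v),\qquad \rho^2=\sum_{i<j}|z_i-z_j|^2=n\sum_i|\zeta_i|^2 .$$
Then $\sum p_i=1$ and $\sum\zeta_i=0$. Let $\omega=(z_1-z_2)/|z_1-z_2|$. The vector $\omega(0)$ is uniform on the unit sphere of $v^\perp$ and independent of the data.

**Known Formulas.** For nonzero neurons, the population gradient is (Safran and Shamir, 2018)
$$\nabla_iL=\frac r2+\frac1{2\pi}\Big[\Big(\sum_{j\ne i}|w_j|\sin\theta_{ij}-\sin\theta_i\Big)\frac{w_i}{|w_i|}-\sum_{j\ne i}\theta_{ij}w_j+\theta_iv\Big].\tag{2}$$
Integrating over $\{s<0<w_i\cdot x\}$, as Xu and Du do, gives
$$L\ge |w_i|^2\,\frac{2\theta_i-\sin2\theta_i}{8\pi}\ge c|w_i|^2\theta_i^3.\tag{3}$$
For $s\neq0$, the residual decomposition of Zhou, Ge and Jin reads
$$R=(r\cdot x)\mathbf 1\{s>0\}+G,\qquad G=\sum_i|w_i\cdot x|\,\mathbf 1\{s\,(w_i\cdot x)<0\}.\tag{4}$$
If $h_i\ge0$, the $i$-th term of $G$ is at most $|z_i\cdot y|\,\mathbf 1\{h_i|s|\le|z_i\cdot y|\}$.

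**Good Data.** A *wedge* is an intersection of two half-spaces through the origin, each open or closed. It has *width* $a<1$ if it lies in $\{|s|\le a|e\cdot y|\}$ for some unit $e\perp v$. Every wedge has width $1$. Integrating over $s$ first shows that $\|\mathbb E[xx^\top\mathbf 1_S]\|\le Ca$ for a wedge $S$ of width $a$.

**Lemma 3 (Wedges).** *With probability at least $1-Ce^{-d}$, every $a\in[\kappa,1]$ and every wedge $S$ of width $a$ satisfy*
$$\|(P_N-\mathbb E)[xx^\top\mathbf 1_S]\|\le Ca(\kappa/a)^{1/8}.$$

**Lemma 4 (Weighted Singular Value).** *With probability at least $1-Ce^{-cd}$, every real function $\lambda$ on the sample satisfies*
$$\sqrt\kappa\,\|\lambda\|_N\le2|P_N[\lambda y]|+C\kappa^{-1}P_N|\lambda s|.$$

Call the data *good* if both conclusions hold and no sample has $s=0$. For good data, small $\kappa$ and all $z\perp v$, Lemma 3 gives
$$P_N[xx^\top\mathbf 1\{|s|\le|z\cdot y|\}]\preceq C(|z|+\kappa)I,\qquad \tfrac13I\preceq P_N[xx^\top\mathbf 1\{s>0\}]\preceq I.\tag{5}$$

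## 4 Proof Overview: Dynamics at Every Width

### 4.1 Phase 1

In high dimension the initial neurons are nearly orthogonal and have nearly equal norms. This reduces Phase 1 to a single symmetric trajectory (Appendix B).

**Theorem 5 (Phase 1).** *Fix $n$, $\alpha$ and $\eta\in(0,1)$. There are $t_0,\rho_0,\Gamma>0$, depending only on these, such that the following holds for $N\ge\Gamma d$, good data, and a set of initializations of probability at least $1-\Gamma e^{-d/\Gamma}$. If $n=1$, then $|r(t_0)|\le\eta$. If $n\ge2$, then $\Gamma^{-1}\le L\le\Gamma$ on $[0,t_0]$, and at time $t_0$*
$$\rho_0\le\rho\le\eta^2,\qquad|r|\le\rho^{3/2},\qquad\max_i|p_i-1/n|\le\eta^2,\qquad|\omega-\omega(0)|\le\eta.\tag{6}$$

### 4.2 Phases 2 and 3

Along a trajectory, write $a=\rho+\kappa$. Also let $\mu=\min_k|s_k|/|y_k|$.

**Theorem 6 (Phases 2 and 3).** *For $n\ge2$ there is $K_0(n)\ge1$ with the following property. Fix $K\ge K_0$, and let constants depend only on $n$ and $K$. Suppose $\eta$ is small enough, $K\kappa\le\rho_0$, the data are good, and (6) holds. Then for all $t\ge t_0$,*
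$$a\le2\eta^2,\qquad|r|\le\rho\sqrt a,\qquad|p_i-1/n|\le\eta/2,\qquad c\rho^3\le L\le Ca\rho^2,\tag{7}$$
*and $\rho\ge\min\{\rho_0,\mu/(8n)\}$. Until the first time $t_1\ge t_0$ at which $\rho=K\kappa$,*
$$c\rho^2\le-\dot\rho\le C\rho^2.\tag{8}$$
*After $t_1$ we have $\rho\le K\kappa$, $\hat L\to0$, and*
$$\int_t^\infty|\dot W|\le C\kappa\,e^{-c\kappa(t-t_1)}.\tag{9}$$

The proof is in Appendix C. Lemma 3 gives (8), and Lemma 4 gives a gradient lower bound that implies (9).

### 4.3 Main Theorems

**Theorem 7 (All Interpolators).** *There are absolute constants $c,C$ such that, for good data with $\kappa\le c$, every student of any width with $\hat L=0$ has $L\le C\kappa^3$.*

*Proof.* Let $a=C'\kappa$ for a large constant $C'$. For a unit $e\perp v$, the wedge $S=\{s<0,\ a\,e\cdot y+s>0\}$ has width $a$ and $\mathbb E[(e\cdot y)^2\mathbf 1_S]\ge ca$. By Lemma 3 it contains a sample, and that sample has label $0$.

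Suppose $|z_i|>ah_i$. Take $e$ in the direction of $z_i$, or arbitrary if $z_i=0$. Then $w_i\cdot x\ge|s|(|z_i|/a-h_i)>0$ on $S$, which contradicts interpolation. So $|z_i|\le ah_i$ for all $i$.

By (4), (5) and the population version of (5), both $\|G\|_N$ and $(\mathbb EG^2)^{1/2}$ are at most $Ca^{3/2}\sum h_i\le Ca^{3/2}(1+|r|)$. Interpolation gives $|r|/\sqrt3\le\|G\|_N$. Hence $|r|\le Ca^{3/2}$, and $L\le Ca^3$. ∎

**Theorem 8 (Every Width).** *For each $n$ and $\alpha$ there is $\Gamma$ such that the following holds for $N\ge\Gamma d$ and $\gamma\in(0,1)$, with probability at least $1-\gamma-\Gamma e^{-d/\Gamma}$. If $n=1$, the flow converges to $v$. If $n\ge2$, it converges to an interpolator $W(\infty)$, and*
$$c_n\,\gamma^3d^{-3/2}N^{-3}\le\inf_{t\ge0}L(W(t))\le L(W(\infty))\le Cd^3N^{-3}.$$

*Proof.* For $n\ge2$, a union bound gives $\Pr(\mu<\tau)\le N\tau\sqrt d$. Take $\tau=\gamma/(N\sqrt d)$ and apply Theorems 5–7.

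For $n=1$ we have $|R|\le|r\cdot x|$. When $|r|\le1/2$, also $R\chi_1=(r\cdot x)\mathbf 1\{s>0\}$ outside $\{|s|\le2|z_1\cdot y|\}$. So (5) gives $\frac d{dt}|r|\le-(\frac13-C|r|-C\kappa)|r|$. Theorem 5 with small $\eta$ then yields $r\to0$. ∎

## 5 Proof Overview: Sharp Lower Bound

In this section $n=2$ and the hypotheses of Theorem 6 hold. The lemmas are proved in Appendix D.

### 5.1 Reduction to a Convex Flow

Write $w_1-w_2=bv+z$ with $z\perp v$. Then $z=\rho\omega$, and $|b|\le\eta$ after $t_0$. Define
$$\operatorname{soft}(q,\tau)=\operatorname{sgn}(q)[|q|-\tau]_+,\qquad T_b(z)=\tfrac12P_N[\operatorname{soft}(z\cdot y+bs,|s|)\,y].$$
The field $T_0$ is the gradient of the convex function $\frac14P_N[|z\cdot y|-|s|]_+^2$.

**Lemma 9 (Reduction).** *For $t\ge t_0$,*
$$\dot z=-T_b(z)+O(a^{3/2}\rho)=-T_0(z)+O(\eta a\rho).$$

### 5.2 Phase 2 Preserves Randomness

**Lemma 10 (Direction Map).** *Let $K$ be a large enough absolute constant. There is a map $\Phi$ from the unit sphere of $v^\perp$ to itself, depending only on the data, such that $|\Phi(e)-\Phi(e')|\ge|e-e'|/2$ for all $e,e'$, and*
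$$|\omega(t_1)-\Phi(\omega(0))|\le C\sqrt\eta .$$

Fix this $K$. The constants of Theorem 6 are now absolute.

### 5.3 Few Directions Lead to the Teacher

Rescale Phase 3 by $u=\kappa(t-t_1)$ and $\xi=z/\kappa$. By (9), there are absolute constants $C_1\ge1$ and $c_1>0$ with
$$|\xi(u)-\xi(u')|\le C_1e^{-c_1u}\qquad(0\le u\le u').\tag{10}$$
Let $S_u$ be the flow of $-F$, where $F(\xi)=\kappa^{-2}T_0(\kappa\xi)$. It fixes $0$, and by convexity it does not increase distances. Lemma 9 gives $d\xi/du=-F(\xi)+O(\eta)$. With $\xi_1=K\Phi(\omega(0))$, convexity and Lemma 10 therefore give
$$|\xi(u)-S_u\xi_1|\le C\sqrt\eta+C\eta u.\tag{11}$$
For $\delta\in(0,1)$, put $u_*=c_1^{-1}\log(C_1/\delta)$ and
$$\mathcal B=\{\xi\in v^\perp:\ |\xi|=K,\ \ |S_u\xi|\le2\delta+C_1e^{-c_1u}\text{ for }0\le u\le u_*\}.$$
This set does not depend on the initialization.

**Lemma 11 (Covering).** *Outside a data event of probability $C_\delta e^{-c_\delta d}$, the set $\mathcal B$ is covered by $C_2^d$ balls of radius $2\delta$. The constant $C_2$ does not depend on $\delta$.*

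### 5.4 Main Theorem

**Theorem 12 (Exact Test Loss).** *Let $n=2$. There are absolute constants $c,C>0$, and for each $\alpha>0$ a constant $\Gamma$, such that the following holds for all $N\ge\Gamma d$ with probability at least $1-\Gamma e^{-d/\Gamma}$. Every gradient flow converges to an interpolator $W(\infty)$, and*
$$c\,(d/N)^3\le\inf_{t\ge0}L(W(t))\le L(W(\infty))\le C\,(d/N)^3 .$$
*Moreover, for all $t\ge0$,*
$$\Gamma^{-1}\le\frac{L(W(t))}{\big((1+t)^{-1}+d/N\big)^3}\le\Gamma .$$

*Proof.* We choose $\delta$, then $\eta$, then $\Gamma$. We may assume $d\ge4$.

Condition on good data for which Lemma 11 holds. By Lemma 10, the preimage under $K\Phi$ of a ball of radius $2\delta$ has diameter at most $8\delta$. Its uniform measure is therefore at most $(C\delta)^{d-2}$. For a small absolute $\delta$,
$$\Pr(\xi_1\in\mathcal B\mid\text{data})\le C_2^d(C\delta)^{d-2}\le e^{-d}.$$
Take $\eta$ small enough for Theorem 6, and so that the right side of (11) is at most $\delta$ on $[0,u_*]$. Take $\Gamma$ large enough for Theorems 5–7. Work on the event of Theorem 5, with $\xi_1\notin\mathcal B$.

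Suppose $|\xi(u')|\le\delta$ for some $u'$. For $u\le\min(u',u_*)$, (10) and (11) give $|S_u\xi_1|\le2\delta+C_1e^{-c_1u}$. For $u'<u\le u_*$, we have $|S_u\xi_1|\le|S_{u'}\xi_1|\le2\delta$. Hence $\xi_1\in\mathcal B$, a contradiction.

Thus $\delta\kappa\le\rho\le K\kappa$ after $t_1$, and (7) gives $L\ge c\kappa^3$ for all $t\ge t_0$. On $[t_0,t_1]$, integrating (8) shows that $1/\rho$ is comparable to $1+t$, with constants depending on $\alpha$. On $[0,t_0]$ the loss lies between constants depending on $\alpha$, so it exceeds $c\kappa^3$ once $\Gamma$ is large. Together with (7) and Theorem 7, this proves both displays. ∎

**Remark.** For $n\ge3$, one neuron can cross a kink while another keeps the residual positive. The analogue of $F$ is then discontinuous and can collapse volume, so the proof of Lemma 11 does not apply.

## 6 Proof Overview: One-Pass Lower Bound

At step $t$, a one-pass method draws a fresh $x_t$ and computes the stochastic gradient $g_t=(R(x_t)\chi_i(x_t)x_t)_{i\le n}$ at $W_t$. It has *memory $k$* if it keeps a subspace $M_t\subset\mathbb R^{n\times d}$ of dimension at most $k$, with
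$$M_0=\{0\},\qquad W_{t+1}\in W_t+M_t+\mathbb Rg_t,\qquad M_{t+1}\subset M_t+\mathbb Rg_t .$$
Its choices may depend measurably on the whole past, on $x_t$, and even on $v$. SGD with arbitrary adaptive step sizes has memory $0$. Momentum and mini-batching each add one.

**Theorem 13 (One-Pass Lower Bound).** *Let $n\ge2$, $d\ge20$ and $k\le d/2$, and suppose $z_1\ne z_2$ initially. Put $\nu=\liminf_t\min\{|w_1|,|w_2|,1\}$. For an absolute $c>0$, almost surely*
$$\limsup_{t\to\infty}t^3L(W_t)\ge c\,\nu^2d^3 .$$

The proof is in Appendix E. A small loss makes samples that separate the two neurons rare. Each such sample removes on average only an $O(1/d)$ fraction of their difference, as in the randomized Kaczmarz method (Strohmer and Vershynin, 2009).

## A Properties of the Data

**Proof of Lemma 3.** It suffices to treat $a=\min(2^j\kappa,1)$ for $j\ge0$. Fix such an $a$ and put $M=(a/\kappa)^{1/8}$.

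Let $S$ have width $a$, with associated vector $e$ (arbitrary if $a=1$). Given a unit $u$, let $e'\perp v$ be a unit vector along the component of $u$ orthogonal to $v$. Put $q=\max\{|e\cdot y|,|e'\cdot y|,|s|\}$. On $S$ we have $|s|\le aq$ and $(u\cdot x)^2\le4q^2$, so
$$0\le(u\cdot x)^2\mathbf 1_S-\min\{(u\cdot x)^2,4M^2\}\,\mathbf 1_S\,\mathbf 1\{|s|\le Ma\}\le4q^2\,\mathbf 1\{q>M,\ |s|\le aq\}.$$

*The truncated part.* It is the integral over $\tau\in[0,4M^2]$ of the indicators of
$$\{(u\cdot x)^2>\tau\}\cap S\cap\{|s|\le Ma\}.$$
These sets form a class of VC dimension $O(d)$ inside a fixed slab of probability at most $Ma$. Condition on which samples lie in the slab. Apply the uniform deviation bound for VC classes to those samples, and Bernstein's inequality to their number. With probability $1-Ce^{-Md}$, every set in the class has empirical frequency within
$$C(\sqrt{Ma\cdot M\kappa}+M\kappa)\le CM\sqrt{a\kappa}$$
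of its probability. The truncated part therefore deviates by at most $CM^3\sqrt{a\kappa}=Ca/M$.

*The remainder.* Put $\Psi(e)=[|e\cdot y|-\frac12\max(M,|s|/a)]_+^2$. The remainder is at most
$$16\Psi(e)+16\Psi(e')+4s^2\mathbf 1\{|s|>M\}\mathbf 1\{a=1\}.$$
The function $\Psi$ is convex in $e$. The unit sphere lies in the convex hull of $2\mathcal E$, where $\mathcal E$ is a $\frac12$-net with at most $5^d$ points. For $e\in\mathcal E$ and $g=e\cdot y$,
$$\mathbb E\exp(\Psi(2e)/16)\le1+\mathbb E\big[\exp(g^2/4)\,\mathbf 1\{4|g|\ge M,\ |s|\le4a|g|\}\big]\le1+Ca/M .$$
Chernoff's bound and a union bound give $\sup_{|e|=1}P_N\Psi(e)\le C(a/M+M\kappa)\le Ca/M$ with probability $1-e^{-Md}$. The same moment bound gives $\mathbb E\Psi(e)\le Ca/M$. The last term is handled in the same way, using $\mathbb E\exp(\frac14s^2\mathbf 1\{|s|>M\})\le1+C/M$.

Summed over the distinct values of $a$, the failure probabilities total at most $Ce^{-d}$. ∎

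**Proof of Lemma 4.** We use the comparison theorem of Gordon (1988), in the form of Thrampoulidis, Oymak and Hassibi (2015). Let $Y\in\mathbb R^{N\times m}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^m$ have independent standard Gaussian entries, and let $\psi$ be continuous. Then
$$\Pr\Big(\min_{|\lambda|=1}\{|Y^\top\lambda|+\psi(\lambda)\}<\tau\Big)\le2\Pr\Big(\min_{|\lambda|=1}\{|g'|+g\cdot\lambda+\psi(\lambda)\}\le\tau\Big).$$
Apply it conditionally on the $s_k$, with rows $y_k$ and $\psi(\lambda)=(\Lambda/\kappa)\sum|s_k\lambda_k|$. The second minimum is at least $|g'|-\sqrt X$, where $X=\sum_k[|g_k|-\Lambda|s_k|/\kappa]_+^2$.

Averaging over the $s_k$ as well, $\mathbb Ee^{X/4}\le(1+C\kappa/\Lambda)^N\le e^{Cd/\Lambda}$. For a large constant $\Lambda$, we thus have $X\le d/16$ and $|g'|>\frac34\sqrt d$ with probability $1-Ce^{-cd}$. Hence, with probability $1-Ce^{-cd}$, all $\lambda$ satisfy $|Y^\top\lambda|+\psi(\lambda)\ge\frac12\sqrt d\,|\lambda|$. Divide by $N$. ∎

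## B Proof of Theorem 5

**Step 1: A symmetric trajectory.** Run the population flow from $w_i=\alpha e_i$, where $e_1,\dots,e_n\perp v$ are orthonormal. Up to isometry, this trajectory does not depend on $d$. By symmetry the neurons share a norm $\nu$, a component $h$ along $v$, an angle $\theta$ with $v$, and a pairwise angle $\varphi$ (set $\varphi=0$ if $n=1$). In particular $p_i=1/n$. Put
$$A=\frac{\varphi+(n-1)\sin\varphi-\nu^{-1}\sin\theta}{2\pi},\qquad B=\frac{\pi-\varphi}{2\pi},\qquad m=\frac1n\sum w_i .$$
By (2),
$$\frac d{dt}(w_i-w_j)=-A(w_i-w_j),\qquad\dot m=-(A+nB)m+\frac{\pi-\theta}{2\pi}v.\tag{12}$$
Since $A+nB\le n/2$, we have $\dot h\ge\frac14-\frac n2h$ whenever $h\ge0$. So $h(t)\ge(1-e^{-nt/2})/(2n)$, and the neurons stay away from zero. They also stay bounded, because $L$ decreases and the student's output dominates each $[w_i\cdot x]_+$. Every limit point is therefore a critical point with $\theta<\pi/2$.

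**Step 2: Its limit.** At such a point, (12) gives $m=hv$. Suppose the neurons are distinct. Then $A=0$ and $\theta>0$. The $z_i$ form a centered regular simplex, so
$$\sin(\varphi/2)=\sqrt{\frac n{2(n-1)}}\,\sin\theta .$$
This implies $\varphi\ge\theta$ and $\sin\varphi\ge\sqrt2\sin\theta\cos\theta$. The second equation of (12) gives $h=\frac{\pi-\theta}{n(\pi-\varphi)}\ge\frac1n$. But $A=0$ gives
$$h=\nu\cos\theta=\frac{\sin\theta\cos\theta}{\varphi+(n-1)\sin\varphi}\le\frac1{\sqrt2\,n},$$
a contradiction. So the neurons coincide, and (12) gives $h=1/n$. The trajectory converges to $w_i=v/n$.

**Step 3: Its approach to the limit.** Let $n\ge2$. By (12), $\omega$ is constant, $\rho$ is positive, and $\dot\rho/\rho=-A\to0$. Near the limit,
$$\nu^{-1}\sin\theta=\frac{n\sin\theta\cos\theta}{1+r\cdot v}=n\theta+O(\theta^3+\theta|r|),$$
so (12) gives $\dot r=-\frac n2r+O(\theta^3+\theta|r|)$. Since $\theta\le C(\rho+|r|)$, eventually $\frac d{dt}|r|\le-\frac14|r|+C\rho^3$. Hence $|r|/\rho^3$ stays bounded. For large $t_0$, and $\rho_0=\rho(t_0)/2$, all the inequalities in (6) hold strictly.

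**Step 4: Perturbation.** Fix a tolerance $\tau>0$. By concentration of the Gram matrix, with probability $1-C_\tau e^{-c_\tau d}$ the initialization is within $\tau$ of a configuration as in Step 1.

On a small tube around the resulting trajectory, (2) shows that $\nabla L$ is Lipschitz with a constant independent of $d$. The empirical field is
$$P_N[R\chi_ix]=\sum_jP_N[xx^\top\chi_i\mathbf 1\{w_j\cdot x>0\}]\,w_j-P_N[xx^\top\chi_i\mathbf 1\{s>0\}]\,v .$$
Each matrix lies, in the semidefinite order, between those obtained by replacing $\chi_i$ with $\mathbf 1\{w_i\cdot x>0\}$ and with $\mathbf 1\{w_i\cdot x\ge0\}$. By Lemma 3 with $a=1$, the field is within $C\kappa^{1/8}$ of $\nabla_iL$.

Grönwall's inequality keeps every solution of (1) within $C(\tau+\kappa^{1/8})$ of the symmetric trajectory on $[0,t_0]$. For $n\ge2$, the loss of that trajectory is positive on this interval. Taking $\tau$ and $\kappa$ small proves the theorem. ∎

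## C Proof of Theorem 6

We work up to the first time at which one of
$$|p_i-1/n|<1/(2n),\qquad|r|<2\rho\sqrt a,\qquad a<3\eta^2$$
fails, and show that this time is infinite. Before it, $|r|\le\rho$, $\frac1{4n}\le h_i\le\frac2n$ and $|z_i|\le2\rho$. Some $i$ has $|z_i|\ge\rho/n$. So (3) and (4) give the bounds on $L$ in (7).

**Step 1: Equations of motion.** Let $\mathcal M=\bigcup_i\{|s|\le4n|z_i\cdot y|\}$. Outside $\mathcal M$ we have $\chi_i=\mathbf 1\{s>0\}$ for all $i$, and $G=0$. Write $g=\|G\|_N$. By (4) and (5),
$$P_N[xx^\top\mathbf 1_{\mathcal M}]\preceq CaI,\qquad g+\|s\mathbf 1_{\mathcal M}\|_N\le C\sqrt a\,\rho.\tag{13}$$
In particular, $|P_N[fx]|\le C\sqrt a\|f\|_N$ for every $f$ supported on $\mathcal M$. The function $\lambda_i=R(\chi_i-\frac1n\sum_j\chi_j)$ is supported there. From (1),
$$\dot r=-nP_N[xx^\top\mathbf 1\{s>0\}]\,r+O(\sqrt a\,g+a|r|),\tag{14}$$
$$\dot\zeta_i=-P_N[\lambda_iy]=O(a\rho),\qquad\dot p_i=-P_N[\lambda_is]=O(a\rho^2).\tag{15}$$
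Thus $\rho$ cannot vanish in finite time.

By (5), (14) and (15), the ratio $q=|r|/(\rho\sqrt a)$ satisfies $\dot q\le-q/3+Caq+C\sqrt a$. This is negative for $q\in[1,2]$, so $q\le1$ persists.

If $8n\rho<\mu$, no sample lies in $\mathcal M$, and $\dot\rho=0$. This gives $\rho\ge\min\{\rho_0,\mu/(8n)\}$.

**Step 2: The radial inequality.** Since $\sum\zeta_i=0$,
$$-\rho\dot\rho/n=P_N[R\psi],\qquad\psi=\sum_i(\chi_i-\mathbf 1\{s>0\})\,\zeta_i\cdot y .$$
Substitute $\zeta_i\cdot y=w_i\cdot x-p_is-r\cdot x/n$. This gives
$$\psi=G+Q+O(|r\cdot x|)\mathbf 1_{\mathcal M},\qquad Q=|s|\sum_ip_i\,|\chi_i-\mathbf 1\{s>0\}| .$$
Here $0\le Q\le|s|\mathbf 1_{\mathcal M}$, and $Q\ge|s|/(2n)$ wherever $G>0$. Using $|R-G|\le|r\cdot x|$, (13) and Cauchy–Schwarz,
$$g^2+\frac1{2n}P_N[G|s|]\le-\frac{\rho\dot\rho}n+Ca\rho|r|.\tag{16}$$

**Step 3: Phase 2.** Suppose $\rho\ge K_0\kappa$, and choose $i$ with $|z_i|\ge\rho/n$. The wedge $S=\{s<0,\ z_i\cdot y+2h_is>0\}$ has width $|z_i|/(2h_i)\in[\rho/4,4n\rho]$. On $S$ we have $G\ge z_i\cdot y/2>0$. Also $\mathbb E[(z_i\cdot y)^2\mathbf 1_S]\ge c\rho^3$. For large $K_0$, Lemma 3 therefore gives $g^2\ge c\rho^3$.

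The last term of (16) is $O(\rho^{7/2})$, so (15) and (16) prove (8) whenever $\rho\ge K_0\kappa$. It follows that $\rho$ decreases until it reaches $K\kappa$ and never exceeds that value afterwards. In particular $a\le2\eta^2$. By (8) and (15), each $p_i$ moves by at most $C\rho(t_0)^2\le C\eta^4$ before $t_1$.

**Step 4: Phase 3.** Now $a\le C\kappa$. Put $V=|\dot W|$, so that $|\dot r|$, $|\dot\zeta_i|$ and $|\dot\rho|$ are at most $CV$. By (5) and (14),
$$|r|\le C(V+\sqrt\kappa\,g).\tag{17}$$
Since $|\lambda_i|\le G+|r\cdot x|\mathbf 1_{\mathcal M}$, (13) and (16) give $P_N|\lambda_is|\le C\kappa(V+\kappa|r|)$. Lemma 4 and (15) then give
$$\sqrt\kappa\,\|\lambda_i\|_N\le C(V+\kappa|r|).$$

If $w_i\cdot x>0>w_j\cdot x$ at a sample, then $R=\lambda_i-\lambda_j$ there. If no such pair exists, the student outputs $[(v+r)\cdot x]_+$, so $|R|\le|r\cdot x|$. In both cases $G\le\sum_i|\lambda_i|+2|r\cdot x|\mathbf 1_{\mathcal M}$. Hence $\sqrt\kappa\,g\le C(V+\kappa|r|)$.

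Substituting (17), and using that $\kappa\le\eta^2$ is small, gives $\sqrt\kappa\,g+|r|\le CV$. Since $\hat L\le g^2+|r|^2$, we obtain
$$V^2\ge c\kappa\hat L,\qquad\hat L(t_1)\le C\kappa^3 .$$
As $\frac d{dt}\hat L=-V^2$, it follows that $\hat L(t)\le C\kappa^3e^{-c\kappa(t-t_1)}$. It also follows that $-\frac d{dt}\sqrt{\hat L}\ge c\sqrt\kappa\,V$ while $\hat L>0$, and the flow is stationary once $\hat L=0$. Integrating gives (9).

Finally, $|p_i-1/n|\le\eta^2+C\eta^4+C\kappa\le\eta/2$. None of the three conditions ever fails. ∎

## D Proofs for Section 5

**Proof of Lemma 9.** Put $D=w_1-w_2$ and $m=w_1+w_2=v+r$. Then
$$R=[m\cdot x]_+-[s]_++\tfrac12\big[|D\cdot x|-|m\cdot x|\big]_+ .$$
Where the last term is positive, $\chi_1-\chi_2=\operatorname{sgn}(D\cdot x)$. Since soft is 1-Lipschitz in each argument,
$$R(\chi_1-\chi_2)=\tfrac12\operatorname{soft}(D\cdot x,|s|)+O(|r\cdot x|).$$
The error vanishes outside $\mathcal M\cup\{|s|\le2|z\cdot y|\}$. By (5), (7) and (13), it contributes $O(a|r|)=O(a^{3/2}\rho)$ to $\dot z$.

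Replacing $b$ by $0$ changes the soft term by at most $2|b|\,|z\cdot y|\,\mathbf 1\{|s|\le2|z\cdot y|\}$. By (5) this contributes $O(\eta a\rho)$. Since $\sqrt a\le2\eta$, both claims follow. ∎

**Proof of Lemma 10.** Put $\epsilon(\rho)=(\kappa/\rho)^{1/8}$, and let $\bar T_b$ be $T_b$ with $\mathbb E$ in place of $P_N$. By rotational symmetry, $\bar T_b(z)$ is parallel to $z$. For a unit $e$ and $\rho\le1/2$,
$$e\cdot\bar T_0(\rho e)=\tfrac12\mathbb E\big[\,[\rho|e\cdot y|-|s|]_+\,|e\cdot y|\,\big]$$
is independent of $e$ and comparable to $\rho^2$.

Increments of $T_b$ along segments are integrals of
$$\nabla T_b(z)=\tfrac12P_N[yy^\top\mathbf 1\{|z\cdot y+bs|>|s|\}],$$
and likewise for $\bar T_b$. For $|b|\le1/2$ and $|z|\le\rho\in[\kappa,1/2]$, the event in this formula is a disjoint union of two wedges of width $2\rho$. So Lemma 3 shows that
$$T_b-\bar T_b\ \text{ vanishes at $0$ and is }C\rho\,\epsilon(\rho)\text{-Lipschitz on }\{|z|\le\rho\}.\tag{18}$$

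Use $\ell=\log(1/\rho)$ as time. Along $\dot z=-T_0(z)$, the direction obeys
$$\frac{d\omega}{d\ell}=U(\omega,\rho):=-\frac{(I-\omega\omega^\top)T_0(\rho\omega)}{\omega\cdot T_0(\rho\omega)} .$$
For $\rho\in[K\kappa,1/2]$ and large $K$, (18) bounds both $|U|$ and its Lipschitz constant in $\omega$ by $C\epsilon(\rho)$, with $C$ independent of $K$. Let $\Phi$ be the flow map of $U$ from $\rho=1/2$ to $\rho=K\kappa$. Since $\int\epsilon\,d\ell\le8K^{-1/8}$, Grönwall's inequality shows that $\Phi$ changes distances by a factor of at most $2$ when $K$ is large.

The true trajectory can also be parametrized by $\ell$ on $[t_0,t_1]$, by (8). We bound $d\omega/d\ell-U$ along it in two ways. The second form of Lemma 9 gives $O(\eta)$. The first form, with (18) and the fact that $\bar T_b$ is radial, gives $O(\epsilon(\rho)+\sqrt\rho)$. Taking the geometric mean,
$$|d\omega/d\ell-U|\le C\sqrt\eta\,\big(\epsilon(\rho)^{1/2}+\rho^{1/4}\big).$$
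The integral of the right side in $\ell$ is at most $C\sqrt\eta$.

It remains to compare the starting points. The flow of $U$ from $\omega(0)$ moves by at most $C(\kappa/\rho_0)^{1/8}$ between radius $1/2$ and radius $\rho(t_0)$. This is at most $\eta$, after enlarging $\Gamma$ in Theorem 5. Also $|\omega(t_0)-\omega(0)|\le\eta$ by (6). Grönwall's inequality finishes the proof. ∎

**Proof of Lemma 11.** The expected number of samples with $|s_k|\le\tau\kappa$ is at most $\tau d$. By Chernoff's bound at $\tau=2^j\sqrt\delta$, outside an event of probability $C_\delta e^{-c_\delta d}$,
$$\#\{k:|s_k|\le\tau\kappa\}\le4\tau d\qquad\text{for all }\tau\ge\sqrt\delta .$$

*Divergence.* Let $|\xi|\le2K$, and let $\mathcal A=\{k:|s_k|<\kappa|\xi\cdot y_k|\}$ be the set of unfitted samples. By (5), $\sum_{k\in\mathcal A}y_ky_k^\top\preceq CdI$. Where it exists,
$$\nabla F(\xi)=\frac1{2d}\sum_{k\in\mathcal A}y_ky_k^\top .$$
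This matrix has norm at most $C$ and rank at most $\#\mathcal A$, so $\operatorname{div}F\le C\,\#\mathcal A$.

A sample in $\mathcal A$ has either $|s_k|\le\tau\kappa$ or $|\xi\cdot y_k|>\tau$. Hence $\#\mathcal A\le4\tau d+Cd|\xi|^2/\tau^2$. Taking $\tau=\max(|\xi|,\delta)^{1/2}$ gives
$$\operatorname{div}F(\xi)\le Cd\,\max(|\xi|,\delta)^{1/2}.\tag{19}$$

*Volume.* Let $\mathcal B_\delta$ be the open $\delta$-neighborhood of $\mathcal B$ in $v^\perp$. For $u\le u_*$ we have $\delta\le C_1e^{-c_1u}$. Since $S_u$ does not increase distances, every $\xi\in\mathcal B_\delta$ satisfies
$$|S_u\xi|\le\min\{2K,\ 4C_1e^{-c_1u}\}\qquad(0\le u\le u_*).$$
By (19), $\operatorname{div}F\le Cd\,e^{-c_1u/2}$ almost everywhere on $S_u\mathcal B_\delta$. The field $F$ is Lipschitz, so Liouville's formula applies:
$$\frac d{du}\operatorname{vol}(S_u\mathcal B_\delta)=-\int_{S_u\mathcal B_\delta}\operatorname{div}F\ \ge\ -Cd\,e^{-c_1u/2}\operatorname{vol}(S_u\mathcal B_\delta).$$
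Thus $\operatorname{vol}(\mathcal B_\delta)\le e^{Cd}\operatorname{vol}(S_{u_*}\mathcal B_\delta)$, with $C$ independent of $\delta$. The set $S_{u_*}\mathcal B_\delta$ lies in a ball of radius $4\delta$.

Take a maximal $2\delta$-separated subset of $\mathcal B$. The open $\delta$-balls around its points are disjoint and lie in $\mathcal B_\delta$, so it has at most $4^de^{Cd}$ points. The $2\delta$-balls around these points cover $\mathcal B$. ∎

## E Proof of Theorem 13

Let $\mathcal D$ be the linear map $W\mapsto z_1-z_2$, and put $\Delta_t=\operatorname{dist}(\mathcal DW_t,\mathcal DM_t)$. Then $\Delta_0>0$, and the update rules give
$$\Delta_{t+1}\ge\operatorname{dist}(\mathcal DW_t,\ \mathcal DM_t+\mathbb R\,\mathcal Dg_t).$$
The vector $\mathcal Dg_t$ is a multiple of $y_t$. It vanishes unless $x_t$ lies in $E_t=\{x:(w_1\cdot x)(w_2\cdot x)\le0\}$. Let $\vartheta_t$ be the Gaussian measure of $E_t$. It equals $\theta_{12}/\pi$ when both neurons are nonzero.

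**One step.** Let $e$ be the unit vector along the component of $\mathcal DW_t$ orthogonal to $\mathcal DM_t$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(v,w_1,w_2,\mathcal DM_t)$. Then $\Pi e=0$, and $\Pi$ has rank at least $d/2-3\ge7$. On $E_t$,
$$\Delta_{t+1}^2\ge\min_\tau\big\{(\Delta_t-\tau\,e\cdot x_t)^2+\tau^2|\Pi x_t|^2\big\}=\frac{\Delta_t^2}{1+(e\cdot x_t)^2/|\Pi x_t|^2}.$$
So $\Delta_t$ stays positive almost surely, and
$$\log\frac{\Delta_t}{\Delta_{t+1}}\le X_t:=\mathbf 1_{E_t}(x_t)\,\frac{(e\cdot x_t)^2}{2|\Pi x_t|^2}.$$

Given the past, $\Pi x_t$ is independent of the pair $(\mathbf 1_{E_t}(x_t),\,e\cdot x_t)$. Membership in $E_t$ depends only on the direction of the projection of $x_t$ onto a plane. Hence the second and fourth moments of $e\cdot x_t$ given $E_t$ are at most $C$. The inverse moments of the $\chi^2$ distribution now give, for an absolute $C_3$,
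$$\mathbb E[X_t\mid\text{past}]\le C_3\vartheta_t/d,\qquad\mathbb E[X_t^2\mid\text{past}]\le C\vartheta_t .$$
By the strong law for square-integrable martingales, almost surely
$$\log\frac1{\Delta_t}\le\Big(\frac{C_3}d+o(1)\Big)\sum_{j<t}\vartheta_j+O(1).\tag{20}$$

**Conclusion.** Consider a path that satisfies (20) and has $\limsup t^3L(W_t)<c\nu^2d^3$. Then $\nu>0$. If $c$ is small, (3) gives $\theta_1+\theta_2\le d/(2C_3t)$ for all large $t$. Since $\vartheta_t\le\theta_1+\theta_2$, (20) yields $\Delta_t\ge t^{-1/2-o(1)}$.

On the same path the loss is bounded, so the neurons are bounded. Hence $\Delta_t\le|w_1|\theta_1+|w_2|\theta_2=O(1/t)$, a contradiction. ∎
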